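# MINIMAL COST-TO-TIME RATIO CYCLES BY AN EXCHANGE ARGUMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the arcs of a directed graph on $n$ nodes have integer costs and integer transit times, bounded in absolute value by positive integers $\gamma$ and $\tau$ respectively, and that every cycle has positive total time. Lawler proved that a cycle of least cost-to-time ratio can be found in $O(n^3\log(2n\gamma\tau))$ steps.

We give a short, self-contained proof. It retains Lawler's halving and integrality estimates. The Bellman-Ford test for negative cycles and the separate argument for extracting such a cycle are both replaced by one exchange argument.

Under the same assumptions, a monotonic search attains the same bound without using $\gamma$ or $\tau$.

## 1. Introduction

Throughout, $G=(N,A)$ is a directed graph with $n$ nodes and at least one cycle. Loops are permitted. A *walk* may repeat nodes and arcs. A *cycle* is a nonempty closed walk with no repeated node other than its ends. If numbers $x_{ij}$ are attached to the arcs, $x(W)$ denotes their sum along a walk $W$.

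Arc $(i,j)$ has an integer cost $c_{ij}$ and an integer time $t_{ij}$, either of which may be zero or negative. We assume that $\gamma,\tau$ are positive integers and that

$$|c_{ij}|\le\gamma,\qquad |t_{ij}|\le\tau,\qquad t(C)>0\ \text{ for every cycle } C. \tag{1.1}$$

**Ratio Problem:** Find a cycle $C$ for which $r(C)=c(C)/t(C)$ takes its least value $r^*$.

Our purpose is to prove the main result of [7].

**Theorem 1.1** (Lawler)

*For integer data satisfying (1.1), the ratio problem can be solved with $O(n^3\log(2n\gamma\tau))$ operations on integers of $O(\log(2n\gamma\tau))$ bits.*

The computation is therefore polynomial in the length of the input, and it takes $O(n^3\log n)$ operations when $\gamma$ and $\tau$ are polynomially bounded in $n$.

Lawler's proof bisects an interval of trial ratios. At each trial it decides whether the lightest cycle, under certain arc weights, is negative, zero or positive. It leaves the criterion for negative cycles as an exercise and omits their construction.

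The simplest complete earlier proof known to us merges the zero and positive cases and uses the textbook Bellman-Ford routine [6, Section 6.10]. That routine rests on two separate arguments:

(a) If no label falls in the $n$th pass, there is no negative cycle.

(b) If some label falls, a negative cycle can be recovered from it.

The procedure below does not test for falling labels. It collects at most $n$ cycles per trial and keeps the best ratio seen. As a result, one implication takes the place of (a) and (b), and its proof needs neither node potentials nor convergence of labels. This is the simplification offered here. It is modest in size, since the earlier proof is already elementary.

Sections 2–5 prove Theorem 1.1 without appeal to any cited result. Section 6, on monotonic search, is not needed for that proof.

**Remark:**

(1.2) We claim no improvement in asymptotic running time. Faster and more elaborate algorithms are reviewed by Bringmann, Hansen and Krinninger [1].

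## 2. Candidate Cycles

Give each arc a real weight $w_{ij}$, and compute

$$u_i^{(0)}=0,\qquad u_i^{(k+1)}=\min_{j:\,(i,j)\in A}\{w_{ij}+u_j^{(k)}\},\qquad k=0,\dots,n-1, \tag{2.1}$$

where an empty minimum is $+\infty$. By induction, $u_i^{(k)}$ is the least weight of a walk that starts at $i$, has *exactly* $k$ arcs, and ends anywhere.

For each $i$ with $u_i^{(n)}$ finite, the minimizing choices in (2.1) trace out a least-weight $n$-arc walk $W_i$ from $i$. Ties may be broken arbitrarily. This walk makes $n+1$ visits to nodes, so some node is repeated. Follow it until the first repetition, and let $C_i$ be the cycle just closed. We call the cycles $C_i$ the *candidates*.

The recursion takes $O(n^3)$ operations, and tracing all the candidates takes $O(n^2)$ more.

## 3. The Exchange Argument

**Theorem 3.1**

*If some cycle has negative weight, then some candidate has negative weight.*

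*Proof.* Call a walk *light* if it weighs less than each of the finitely many walks with fewer than $n$ arcs. Enough turns around a negative cycle give a light walk. Choose a light walk with as few arcs as possible. It has at least $n$ arcs; let its last $n$ arcs start at node $i$.

Replace those arcs by $W_i$. The number of arcs is unchanged, and the walk is still light. Now cut out $C_i$. The resulting walk has fewer arcs, so it is not light. The cut therefore increased the weight, which means that $w(C_i)<0$. ∎

**Remark:**

(3.1) The use of walks with an exact number of arcs is taken from Karp [5]. The *statement* of Theorem 3.1 is not new: it follows from Madani's analysis of value iteration [8, Lemma 3.6 and Section 4]. See also Chaturvedi and McConnell [2]. Repeating a negative cycle and cutting a cycle out of a walk are standard devices [6]. We have not found elsewhere the above proof, which joins them by exchanging the last $n$ arcs.

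## 4. The Ratio Procedure

As in [7], a trial value $\lambda$ determines the weights $w_{ij}=c_{ij}-\lambda t_{ij}$. Every cycle $D$ satisfies

$$w(D)=t(D)\,(r(D)-\lambda), \tag{4.1}$$

so $D$ is negative exactly when $r(D)<\lambda$.

Begin with any cycle $C$, for instance a candidate for the zero weights. For $\delta=n\gamma,\ n\gamma/2,\ n\gamma/4,\dots$, carry out the following.

> **Round $\delta$.** Compute the candidates for $\lambda=r(C)-\delta$. Replace $C$ by a cycle of least ratio among $C$ and the candidates.

Stop after the first round in which $\delta<1/(n\tau)^2$.

**Theorem 4.1**

*For integer data satisfying (1.1), round $\delta$ ends with $r(C)\le r^*+\delta$, and the final cycle is optimal.*

*Proof.* The round begins with $r(C)\le r^*+2\delta$. For the first round this holds because all ratios lie in $[-n\gamma,n\gamma]$, and for later rounds it is the induction hypothesis.

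A round never raises $r(C)$, so we may suppose that it begins with $r(C)>r^*+\delta$. Then $r^*<\lambda\le r^*+\delta$. By (4.1) an optimal cycle is negative, and by Theorem 3.1 so is some candidate. That candidate has ratio less than $\lambda\le r^*+\delta$, as required.

Finally, let $C$ be the last cycle and $C^*$ an optimal one. The nonnegative integer

$$c(C)\,t(C^*)-c(C^*)\,t(C)=t(C)\,t(C^*)\,(r(C)-r^*)$$

is at most $(n\tau)^2\delta<1$. Hence it is zero, and $r(C)=r^*$. ∎

**Remark:**

(4.2) The halving, the range of the ratios and the integrality estimate are Lawler's. Seeking an improvement of prescribed size and then halving that size is the usual device of scaling algorithms.

## 5. Complexity of the Procedure

The $k$th round has $\delta=2n\gamma/2^k$. The number of rounds is thus the least $k$ with $2^k>2n^3\gamma\tau^2$, which is at most

$$2+3\log_2 n+\log_2\gamma+2\log_2\tau .$$

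Each round takes $O(n^3)$ operations, as does finding the initial cycle.

To compute in integers, multiply the weights of the $k$th round by $2^k t(C)$, and compare ratios by cross-multiplication. Since $2^k\le4n^3\gamma\tau^2$, every integer that occurs is bounded in absolute value by a fixed polynomial in $n,\gamma,\tau$. This proves Theorem 1.1. ∎

## 6. Monotonic Search

Lawler also considers a monotonic search, which moves from one cycle to a better one, and reports an $O(n^6)$ estimate for it. With candidate cycles, such a search meets the bound of Theorem 1.1.

Write $|D|$ for the number of arcs of a cycle $D$, and call $w(D)/|D|$ its *mean weight*.

**Theorem 6.1**

*For any real weights, the candidates include a cycle of least mean weight.*

*Proof.* Let $\mu$ be the least mean weight of a candidate, and subtract $\mu$ from every arc weight. All $n$-arc walks change by the same amount, so the same $W_i$ and $C_i$ serve for the new weights. No candidate is now negative. By Theorem 3.1 no cycle is negative, so every cycle originally had mean weight at least $\mu$. ∎

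**Theorem 6.2**

*For integer data satisfying (1.1), start with any cycle $C$ and repeat the round of Section 4 with $\delta=0$ until $r(C)$ fails to decrease. The final cycle is optimal, and there are at most $2+\log_4(2n^4\gamma\tau^3)$ rounds.*

*Proof.* By (4.1) and Theorem 3.1, a round lowers $r(C)$ unless $C$ is optimal. Suppose that rounds $1,\dots,K$ lower it, where $K\ge1$. Let $\lambda_k$ be the trial value in round $k$, and let $D_k$ be a candidate of least mean weight in that round. Put

$$g_k=t(D_k)/|D_k|,\qquad s_k=\lambda_k-r(D_k).$$

By Theorem 6.1, the least mean weight of any cycle in round $k$ is $-g_ks_k$. This is negative, so $s_k>0$.

For $k<K$ we have $\lambda_{k+1}\le r(D_k)$, and hence $\lambda_k-r(D_{k+1})\ge s_k+s_{k+1}$. Comparing the mean weights of $D_k$ and $D_{k+1}$ in round $k$ gives

$$g_ks_k\ \ge\ g_{k+1}(s_k+s_{k+1})\ \ge\ 2g_{k+1}\sqrt{s_ks_{k+1}}. \tag{6.1}$$

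Thus $g_k^2s_k\ge4g_{k+1}^2s_{k+1}$.

At the start, $g_1^2s_1\le2n\gamma\tau^2$. At the end, $s_K$ is a positive difference of two cycle ratios, so $s_K\ge1/(n\tau\,t(D_K))$ and $g_K^2s_K\ge1/(n^3\tau)$. It follows that $4^{K-1}\le2n^4\gamma\tau^3$. Adding the one round that makes no improvement gives the stated count. ∎

**Remarks:**

(6.2) Theorem 6.1 is contained in [8], and the subtraction of a constant from all weights comes from [5].

(6.3) The search of Theorem 6.2 is a form of the Newton-Dinkelbach method [4], and (6.1) is a form of Radzik's convergence inequality [9]. Compare [3, Lemma 3.1].

## REFERENCES

[1] K. Bringmann, T. D. Hansen and S. Krinninger, "Improved Algorithms for Computing the Cycle of Minimum Cost-to-Time Ratio in Directed Graphs," *Proc. ICALP*, LIPIcs 80 (2017), Article 124; arXiv:1704.08122.

[2] M. Chaturvedi and R. M. McConnell, "A Note on Finding Minimum Mean Cycle," *Information Processing Letters*, 127 (2017) 21–22.

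[3] D. Dadush, Z. K. Koh, B. Natura and L. A. Végh, "An Accelerated Newton-Dinkelbach Method and its Application to Two Variables Per Inequality Systems," arXiv:2004.08634.

[4] W. Dinkelbach, "On Nonlinear Fractional Programming," *Management Science*, 13 (1967) 492–498.

[5] R. M. Karp, "A Characterization of the Minimum Cycle Mean in a Digraph," *Discrete Mathematics*, 23 (1978) 309–311.

[6] J. Kleinberg and É. Tardos, *Algorithm Design*, Addison-Wesley (2006).

[7] E. L. Lawler, "Optimal Cycles in Graphs and the Minimal Cost-to-Time Ratio Problem," Memorandum ERL-M343, University of California, Berkeley (1972).

[8] O. Madani, "Polynomial Value Iteration Algorithms for Deterministic MDPs," *Proc. 18th Conference on Uncertainty in Artificial Intelligence* (2002); arXiv:1301.0583.

[9] T. Radzik, "Newton's Method for Fractional Combinatorial Optimization," *Proc. 33rd IEEE Symposium on Foundations of Computer Science* (1992) 659–669.
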